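# Attribute-Distributed Learning Beyond Additive Models: The Communication Cost of a Fusion Rule

Claude

*Autonomous unpublished manuscript*

***Abstract*—In attribute-distributed regression, each of $D$ agents forms a prediction from its own attributes, and a fusion rule combines the predictions. Training algorithms usually take this rule to be a sum. This paper determines the communication cost of other choices. Each agent selects its estimator from a finite class of fixed size, the hidden rule is one of the resulting ensembles, and the distribution of the attributes is arbitrary. Let $D\ge3$, and let the fusion rule be increasing and bi-Lipschitz in each argument. Then the number of bits needed to reach a small mean-square error $\varepsilon$ is, up to a polylogarithmic factor, $1+(\sigma^2+\Delta^2)/\varepsilon$. Here $\sigma\le1$ is the noise level, and $\Delta$ is the uniform distance from the fusion rule to the generalized additive rules. The lower bound holds for all interactive protocols with unlimited data, and the upper bound uses one message per agent. The two are joined by a linear stability estimate for Debreu's theorem on additive representations. For noiseless data, a dichotomy is proved for all continuous rules that depend on every argument. Generalized additive rules cost a number of bits independent of $\varepsilon$. Every other rule costs $\Omega(1/\varepsilon)$ bits if $D\ge3$, and $\Omega(1/\sqrt\varepsilon)$ bits if $D=2$.**

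***Index Terms*—Communication complexity, distributed learning, generalized additive models, vertically partitioned data.**

## I. Introduction

Data are attribute-distributed when several agents observe the same instances but record different attributes. A natural estimator for such data has the form

$$\rho\big(f_1(x_1),\ldots,f_D(x_D)\big).\tag{1}$$

Agent $j$ evaluates $f_j$ on its attributes $x_j$, and a fusion center applies the *fusion rule* $\rho$. The rule may be an average, a median, a product, or the top layers of a neural network.

Zheng, Kulkarni, and Poor [1] formulated regression with general estimators (1). They asked whether the best ensemble can be trained efficiently, and how accuracy trades against the amount of data exchanged. They then specialized $\rho$ to a sum, for which the agents can cooperate by passing residuals. This leaves three questions:

1) Which fusion rules can be trained with communication that hardly grows with the accuracy?
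2) How fast must communication grow for the other rules?
3) Is a nearly additive rule nearly as cheap as an additive one?

We answer these questions for finite local classes that contain the truth, in the worst case over distributions. Among continuous rules and for noiseless data, the cheap rules are exactly the generalized additive ones, $\psi(\sum_jg_j(u_j))$ with $\psi$ strictly increasing. For three or more agents and rules that are increasing and bi-Lipschitz in each argument, we find the whole tradeoff up to logarithms:

$$\text{bits}\ \approx\ 1+\frac{(\text{noise level})^2+(\text{distance from additivity})^2}{\text{mean-square error}}.$$

Thus a departure from additivity costs as much communication as observation noise of the same size, even though the rule is known exactly to everyone. The additive restriction in [1] is, up to changes of scale, forced by the goal of cheap training.

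Section II reviews related work. Section III gives the model and the theorems, and Section IV gives the algorithms. Examples follow in Section V. Section VI discusses the scope of the results, and Section VII concludes. The proofs are in the appendixes.

## II. Review of Existing Results

### A. Training Protocols

Residual refitting [1], [2] and assisted learning [3] build a sum of local estimators. Collective data mining [4] shares enough raw data to reach an additive decomposition. Distributed gradient methods [5] exploit a loss that depends on a sum of local scores.

Recent communication guarantees concern linear models. Bateni *et al.* [6] compress the predictions in the networked model of Kearns, Roth, and Ryu [7] by a shared sketch. Their compression error scales with the risk of the best linear predictor, in agreement with our noise term. Chen and Zhang [8] give matching bit bounds for sparse linear regression with distributed features. These works fix the way local predictions are combined, whereas we determine the cost as a function of it.

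Our algorithms use familiar sketching devices: sums with random signs [9], and a division into blocks to detect large entries [10].

### B. Lower Bounds and Additive Structure

Körner and Marton [11] showed that a sum can be cheaper to compute than its arguments are to transmit. Han and Kobayashi [12] characterized the two-source functions for which no such saving in rate occurs. Functions of a sum, called nomographic, are also the basis of computation over wireless channels [13]. Closest in spirit to our converse is the theorem of Andoni, Krauthgamer, and Razenshteyn [14] that a norm with short sketches admits a linear embedding of a specific kind.

We use known lower bounds for set disjointness [15]–[17] and for estimating a correlation [18]. We also use Debreu's characterization of additive representations [19], [20]. That theorem is qualitative, and the tradeoff requires a version with a linear error bound. We prove one as Theorem 3, and know of no earlier estimate of this kind. Its proof measures a quantity by repeating it many times, an idea from classical measurement theory and from Hyers' work on approximately additive maps [21].

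## III. Limits of General Fusion Rules

### A. Model and Problem Definition

Agent $j\in\{1,\ldots,D\}$ observes attributes $X_j$ in a measurable space $\mathcal S_j$. It has a class $\mathcal H_j$ of at most $M$ measurable functions $\mathcal S_j\to[0,1]$, where $M\ge2$. The classes and the rule $\rho:[0,1]^D\to\mathbb R$ are known to all parties. For $f\in\mathcal H=\prod_j\mathcal H_j$, let $\phi_f$ denote the ensemble (1).

The instances are independent copies of $(X,Y)$, where

$$Y=\phi_{f^*}(X)+W.\tag{2}$$

The noise $W$ is independent of $X$, has mean zero, and satisfies $\mathbb E e^{|W|/\sigma}\le2$. The case $\sigma=0$ means $W=0$. The tuple $f^*\in\mathcal H$, the law of $W$, and the joint law of $X=(X_1,\ldots,X_D)$ are unknown. Only the fusion center sees the outcomes.

A protocol may use any finite number of instances, shared randomness, and unlimited computation. The parties write bits on a common board, in an order that may depend on what has been written. The cost is the worst-case total number of bits. At the end, the fusion center outputs a function $\hat\phi$, which need not have the form (1). The protocol is *$\varepsilon$-accurate* if, for every model (2),

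$$\mathbb E_X\big[(\hat\phi(X)-\phi_{f^*}(X))^2\big]\le\varepsilon$$

with probability at least $0.9$. Let $B_\rho(\varepsilon,\sigma)$ be the least cost of such a protocol, maximized over the spaces $\mathcal S_j$ and classes $\mathcal H_j$.

A rule is *generalized additive* if it equals $\psi(\sum_jg_j(u_j))$, with each $g_j$ continuous and $\psi$ continuous and strictly increasing. Define

$$\Delta(\rho)=\inf\{\|\rho-\rho'\|_\infty:\ \rho'\text{ is generalized additive}\}.$$

With $e_j$ the $j$th unit vector, call $\rho$ *$L$-regular*, where $L\ge1$, if

$$t/L\le\rho(u+te_j)-\rho(u)\le Lt$$

for all $j$ and all $t>0$ such that both points lie in its domain.

### B. Tradeoff Between Accuracy and Communication

*Theorem 1:* Let $D\ge3$, let $\rho$ be $L$-regular, and let $0\le\sigma\le1$ and $0<\varepsilon\le1/(16L^2)$. Put $\Lambda=\ln(2M/\varepsilon)$. There is a constant $C$, depending only on $D$ and $L$, such that

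$$\frac1C\left(1+\frac{\sigma^2+\Delta(\rho)^2}{\varepsilon}\right)\le B_\rho(\varepsilon,\sigma)\le CM\Lambda^6\left(1+\frac{\sigma^2+\Delta(\rho)^2}{\varepsilon}\right).$$

The upper bound is attained with $O(\Lambda^3/\varepsilon)$ instances and one message from each agent. The output is one of the ensembles $\phi_f$.

The constant is uniform over all $L$-regular rules. The theorem therefore also covers rules that approach additivity as $\varepsilon\to0$. For a fixed rule and noiseless data, regularity can be dropped.

*Theorem 2:* Let $D\ge2$, and let $\rho$ be continuous and depend on each of its arguments. The following hold as $\varepsilon\to0$, with constants depending on $\rho$ and $M$.

1) If $\rho$ is generalized additive, then $B_\rho(\varepsilon,0)=O(1)$.
2) Otherwise, $B_\rho(\varepsilon,0)=\Omega(1/\varepsilon)$ if $D\ge3$, and $B_\rho(\varepsilon,0)=\Omega(1/\sqrt\varepsilon)$ if $D=2$.
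3) If $\rho$ is Lipschitz, then $B_\rho(\varepsilon,0)=O(1/\varepsilon)$.

In particular, with three or more agents, each such Lipschitz rule has cost either $O(1)$ or $\Theta(1/\varepsilon)$.

All the lower bounds hold for one simple choice of classes: $\mathcal S_j=[0,1]^2$, with $\mathcal H_j$ the two coordinate functions. Each agent only has to find out which of its two attributes is relevant. The lower bounds consequently hold for any larger classes as well.

### C. The Obstruction to Cheap Training

Suppose that a group $J$ of agents has two possible vectors of predictions, $a$ and $b$. When the remaining agents predict $c$, the rule may give the same answer for both. When they predict $c'$, it may not. Define the *defect*

$$\delta(\rho)=\sup\big\{|\rho(a,c')-\rho(b,c')|:\ \rho(a,c)=\rho(b,c)\big\},\tag{3}$$

where the supremum is over all $J$, all $a,b\in[0,1]^J$, and all $c,c'\in[0,1]^{J^c}$. Generalized additive rules have defect zero.

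A positive defect allows a rare, informative instance to be hidden from both groups. One group knows where its two candidates differ, and the other knows where the difference matters. They must intersect these two sets.

*Proposition 1:* There is an absolute constant $C$ such that every bounded rule satisfies

$$B_\rho(\varepsilon,\sigma)\ge\frac{\delta(\rho)^2}{C\varepsilon}-C.$$

If $\rho$ is $L$-regular and $\varepsilon\le1/(16L^2)$, then also $B_\rho(\varepsilon,\sigma)\ge\max\{1,\sigma^2/(50\varepsilon)\}$.

The main step is to show that this is the only obstruction, with no loss in its order of magnitude.

*Theorem 3:* Let $D\ge3$, let $\rho$ be $L$-regular, and write $\delta=\delta(\rho)$. There are a constant $C=C(D,L)$ and continuous functions $g_j:[0,1]\to[-C,C]$ with the following property. If $G(u)=\sum_jg_j(u_j)$ and $\rho(u)\ge\rho(v)$, then

$$\frac{\rho(u)-\rho(v)}{C}-C\delta\le G(u)-G(v)\le C\big(\rho(u)-\rho(v)\big)+C\delta.\tag{4}$$

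Moreover, $\delta/C\le\Delta(\rho)\le C\delta$.

Theorem 3 and Proposition 1 are proved in Appendixes A and B. Theorems 1 and 2 are proved in Appendixes C and D.

## IV. Methods and Algorithms

### A. An Additive Residual for a Nonadditive Rule

Assume the hypotheses of Theorem 1, and take $g_j$ and $G$ from Theorem 3. Let $\bar y$ be the point nearest to $y$ in the range of $\rho$. Put $h(y)=G(t,\ldots,t)$, where $t$ solves $\rho(t,\ldots,t)=\bar y$. Define

$$r_f(x,y)=h(y)-\sum_{j=1}^Dg_j(f_j(x_j)).$$

Each term is known to a single party, so weighted sums of $r_f$ over many instances are cheap to compute.

Write $d_f=\phi_f-\phi_{f^*}$. Since $|\bar Y-\phi_{f^*}(X)|\le|W|$, (4) gives a constant $C_0\ge1$ such that

$$|r_{f^*}|\le C_0(|W|+\delta),\qquad |r_f|\ge\frac{|d_f|-|W|}{C_0}-C_0\delta.\tag{5}$$

The residual therefore reveals errors that are much larger than $\sigma+\delta$.

### B. Screening and Selection

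Large errors may be rare, but a sum over a long block of instances can detect them. Small errors matter only if they are frequent, so a small sample can detect them. The algorithm treats the two cases in turn.

Let $K$ be a sufficiently large constant depending on $D$ and $L$, and set

$$\tau=\sigma+\delta+\sqrt\varepsilon,\qquad m_0=K\tau\Lambda,$$

$$Q=\lceil Km_0^2\Lambda^2/\varepsilon\rceil,\qquad n=\lceil Km_0^2\Lambda/\varepsilon\rceil.$$

**Algorithm 1: Screening and Selection**

1. For each scale $m=2^km_0\le DL$, $k=0,1,\ldots$, form $Q$ blocks of $b=(m/m_0)^2$ fresh instances. Give each instance an independent shared random sign $\xi_i$.
2. For every block and every $f_j\in\mathcal H_j$, agent $j$ sends $\sum_i\xi_ig_j(f_j(x_{ij}))$ to within $m/(16C_0D)$.
3. The fusion center forms the resulting approximation to $S_f=\sum_i\xi_ir_f(x_i,y_i)$. It discards $f$ if, in some block, the absolute value of this approximation exceeds $m/(8C_0)$.
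4. On $n$ further instances, agent $j$ sends $f_j(x_{ij})$ for every $f_j\in\mathcal H_j$, using $O(\Lambda)$ bits per value.
5. The fusion center outputs the surviving $\phi_f$ with the least computed mean-square error on these $n$ instances. If none survives, it outputs any $\phi_f$.

The block length grows with the scale, while the number of blocks does not. No message depends on an earlier one.

## V. Examples

Table I lists consequences for three agents and fixed $M$. The notation $\tilde\Theta$ hides powers of $\log(1/\varepsilon)$.

TABLE I
COMMUNICATION COST OF SOME FUSION RULES

| Fusion rule | Noise | Bits |
|---|---|---|
| $u_1+u_2+u_3$, $\ \ln\sum_je^{u_j}$, $\ \prod_j(1+u_j)$ | none | $O(1)$ |
| maximum, median, $u_1u_2u_3$ | none | $\Theta(1/\varepsilon)$ |
| $\max\{0,u_1+u_2+u_3-1\}$ | none | $\Theta(1/\varepsilon)$ |
| $u_1+u_2+u_3+tu_1u_2$, $\ 0\le t\le1$ | $\sigma\le1$ | $\tilde\Theta(1+(\sigma^2+t^2)/\varepsilon)$ |

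The rules in the first row are generalized additive. In the next two rows, changing $u_1$ from $0$ to $1/2$ has no effect for some values of $(u_2,u_3)$ and has an effect for others. These rules thus have positive defect. The third row is a uniform limit of generalized additive rules, so regularity cannot simply be removed from Theorem 1.

The rules in the last row are $2$-regular and have $\Delta\le t$. The choices $(u_1,u_3)=(1/2,0)$ and $(0,1/2)$ tie at $u_2=0$ and differ by $t/2$ at $u_2=1$. Hence $\delta\ge t/2$, and Theorem 3 shows that $\Delta$ has order $t$. In the absence of noise, the interaction term is nearly free until $\varepsilon$ falls to about $t^2$.

## VI. Discussion

### A. Communication Issues

The dependence on $\rho$ is peculiar to attribute-distributed data. If noiseless data are divided by instances, each agent can list the ensembles that fit its own instances. This takes at most $DM^D$ bits, whatever the rule and the accuracy. More economical protocols for that setting appear in [22].

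In Algorithm 1 the fusion center only listens. For fixed $M$ and the rules of Theorem 1, feedback can therefore save at most a polylogarithmic factor.

### B. Scope of the Results

The lower bounds are worst-case statements, and the bound involving $\delta$ uses dependent attributes. The upper bounds assume finite classes, and we have not optimized their dependence on $M$, $D$, or the logarithms. When $\sigma$ is of order one, the noise term dominates and all the regular rules of Theorem 1 have comparable cost.

For two agents, Theorem 2 identifies the cheap rules but leaves a gap between $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$ for the other Lipschitz rules. A strictly increasing rule of two variables always has defect zero, and our argument then relies on three-party number-on-the-forehead disjointness. A linear lower bound for that problem would close the gap.

## VII. Conclusion

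For finite local classes, the communication needed to train an attribute-distributed ensemble is governed by how far its fusion rule is from additive. With at least three agents and a regular rule, the squared distance from the generalized additive rules adds to the squared noise level, and their sum determines the tradeoff up to logarithms. With noiseless data, generalized additive rules are the only continuous rules whose cost stays bounded as the accuracy improves.

## Appendix A: Proof of Theorem 3

Constants depend only on $D$ and $L$ and may change from line to line. We write $p\approx q$ for $|p-q|\le C\delta$, and use this relation only a bounded number of times in any chain. A number is *small* if its absolute value is below a sufficiently small constant.

We may assume that $\delta$ is below any prescribed positive constant. Otherwise, (4) holds with $g_j=0$, and $\Delta\le C\delta$ is trivial. The inequality $\delta\le C\Delta$ is proved in Step 4 without this assumption.

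Let $o=(1/2,\ldots,1/2)$. Subtract $\rho(o)$ from $\rho$, and reparametrize the $j$th coordinate by the value of the rule on the $j$th axis through $o$. This leaves $\delta$ unchanged. The new rule is $L^2$-regular on a box $\prod_jI_j$, where

$$[-1/(2L),1/(2L)]\subset I_j\subset[-L/2,L/2],\qquad\rho(te_j)=t.$$

We use these coordinates in Steps 1–3, together with the following principle.

*Substitution:* If $\rho(a,c)\approx\rho(b,c)$, then $\rho(a,c')\approx\rho(b,c')$ for every $c'$.

To see this, suppose $\rho(a,c)\ge\rho(b,c)$. Move $a$ toward the lowest corner until it reaches $a'$ with $\rho(a',c)=\rho(b,c)$. Regularity gives $\|a-a'\|_1\le C\delta$, and (3) applies to $a'$ and $b$.

### Step 1: An approximately associative operation

Since $\rho(xe_i)=\rho(xe_k)$, substitution lets us move a small value $x$ from axis $i$ to an unused axis $k$ at a cost $O(\delta)$. As $D\ge3$, any placement of two values on two axes can be changed to any other in at most three moves. For small $x,y$, define

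$$x\oplus y=\tfrac12\big[\rho(xe_1+ye_2)+\rho(ye_1+xe_2)\big].$$

Then

$$\rho(xe_i+ye_j)\approx x\oplus y=\rho\big((x\oplus y)e_i\big)\qquad(i\ne j).\tag{6}$$

The operation $\oplus$ is commutative and $C$-regular, and has neutral element $0$. In $\rho(xe_1+ye_2+ze_3)$, use (6) and substitution to merge either the first two terms or the last two. This gives

$$(x\oplus y)\oplus z\approx x\oplus(y\oplus z).\tag{7}$$

### Step 2: Linearizing the operation

We construct a function $\gamma$ such that, for small $x,y$,

$$\gamma(x\oplus y)\approx\gamma(x)+\gamma(y),\qquad|\gamma(x)-\gamma(y)|\le C(|x-y|+\delta),\tag{8}$$

and $\gamma(x)$ lies between $x/C$ and $Cx$.

We first extend the operation periodically to the whole line. Fix a small constant $\ell>0$ and put $U(t)=\ell\oplus t$. For $\ell$ small enough, the iterates $U^k$, $|k|\le5$, are defined on $[0,\ell]$. Define

$$\Phi(U^k(p))=k\ell+p\qquad(0\le p\le\ell,\ |k|\le5).$$

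This is consistent because $U(0)=\ell$. The map $\Phi$ is increasing and bi-Lipschitz, fixes $0$, and satisfies $\Phi(U(t))=\Phi(t)+\ell$. For integers $k,k'$ and $p,q\in[0,\ell]$, set

$$(k\ell+p)\circ(k'\ell+q)=(k+k')\ell+\Phi(p\oplus q).$$

The definitions agree at the endpoints, since $\Phi(\ell\oplus q)=\ell+q$. Thus $\circ$ is a commutative, $C$-regular operation on $\mathbb R$ with neutral element $0$. It satisfies

$$(x+\ell)\circ y=x\circ y+\ell,\qquad|x\circ y-x-y|\le2\ell.\tag{9}$$

By (7), $U(s)\oplus t\approx U(s\oplus t)$. The same relation follows for $U^{-1}$. If $s,t\in\Phi^{-1}([-2\ell,2\ell])$, write $s=U^k(p)$ and $t=U^{k'}(q)$ with $p,q\in[0,\ell]$ and $-2\le k,k'\le1$. Then $s\oplus t\approx U^{k+k'}(p\oplus q)$. Since $\delta$ may be assumed much smaller than $\ell$, both sides lie in the domain of $\Phi$, and

$$\Phi(s\oplus t)\approx\Phi(s)\circ\Phi(t).\tag{10}$$

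For $p,q,r\in[0,\ell]$, (7) and (10) give

$$(p\circ q)\circ r\approx\Phi((p\oplus q)\oplus r)\approx\Phi(p\oplus(q\oplus r))\approx p\circ(q\circ r).$$

By (9), this approximate associativity holds uniformly on $\mathbb R^3$. It follows that $(x\circ p)\circ(y\circ q)\approx(x\circ y)\circ(p\circ q)$. By regularity, there is a constant $K_0$ such that, with $z_\pm=x\circ y\pm K_0\delta$,

$$z_-\circ(p\circ q)\le(x\circ p)\circ(y\circ q)\le z_+\circ(p\circ q)\tag{11}$$

for all real $x,y,p,q$.

The map $T_x(p)=x\circ p$ is an increasing homeomorphism of $\mathbb R$ that commutes with translation by $\ell$. Its Poincaré translation number

$$\Gamma(x)=\lim_{k\to\infty}T_x^k(0)/k$$

therefore exists [23, Ch. 11]. The function $\Gamma$ is nondecreasing. Since $T_x(p)-p=x\circ p-0\circ p$ lies between $x/C$ and $Cx$, so does $\Gamma(x)$.

Induction on $k$, using (11) and monotonicity, gives

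$$T_{z_-}^k(0)\le T_x^k(0)\circ T_y^k(0)\le T_{z_+}^k(0).$$

These are exact inequalities, so iteration does not amplify the error. Dividing by $k$ and using (9), we obtain

$$\Gamma(x\circ y-K_0\delta)\le\Gamma(x)+\Gamma(y)\le\Gamma(x\circ y+K_0\delta).\tag{12}$$

Given $t\ge0$, take $y=C(t+K_0\delta)$, so that $x\circ y-K_0\delta\ge x+t$. The left inequality in (12) yields

$$0\le\Gamma(x+t)-\Gamma(x)\le\Gamma(y)\le C(t+\delta).$$

The two outer terms of (12) thus differ by $O(\delta)$, and $\Gamma(x\circ y)\approx\Gamma(x)+\Gamma(y)$. By (10), the function $\gamma(x)=\Gamma(\Phi(x))$ has the required properties.

### Step 3: Extending to the whole box

For each $j$, fix an axis $k\ne j$. If $s,s'\in I_j$ and $s'-s$ is small, let $\kappa=\kappa_j(s,s')$ solve

$$\rho(se_j+\kappa e_k)=\rho(s'e_j).$$

By regularity, $\kappa$ exists and lies between $(s'-s)/C$ and $C(s'-s)$. By substitution, the defining equation holds with $\approx$ for every $k\ne j$.

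For small $x$ and distinct $i,j,k$, three substitutions give

$$\begin{aligned}\rho(s'e_j+xe_k)&\approx\rho(s'e_j+xe_i)\\&\approx\rho(se_j+\kappa e_k+xe_i)\\&\approx\rho\big(se_j+(x\oplus\kappa)e_k\big).\end{aligned}\tag{13}$$

Taking $x=\kappa_j(s',s'')$ and using regularity along axis $k$, we find

$$\kappa_j(s,s'')\approx\kappa_j(s,s')\oplus\kappa_j(s',s'').$$

Put $\theta_j(s,s')=\gamma(\kappa_j(s,s'))$. By (8), nearby points satisfy

$$\theta_j(s,s'')\approx\theta_j(s,s')+\theta_j(s',s'').\tag{14}$$

Fix a sufficiently large constant integer $n_0$, write $s_k=ks/n_0$, and define

$$g_j(s)=\sum_{k=1}^{n_0}\theta_j(s_{k-1},s_k).$$

If $s'-s$ is small, two applications of (14) give

$$\theta_j(s_{k-1},s_k)+\theta_j(s_k,s'_k)\approx\theta_j(s_{k-1},s'_{k-1})+\theta_j(s'_{k-1},s'_k).$$

Summing over $k$ yields

$$g_j(s')-g_j(s)\approx\theta_j(s,s').\tag{15}$$

Cutting an arbitrary interval into boundedly many small ones, we get, for all $s\le s'$,

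$$(s'-s)/C-C\delta\le g_j(s')-g_j(s)\le C(s'-s)+C\delta.\tag{16}$$

We next show that $G=\sum_jg_j$ is approximately constant on each level set of $\rho$. Suppose first that $\rho(u)=\rho(v)$ and that $u,v$ differ only in coordinates $i,j$, by small amounts. Put $x=\kappa_i(u_i,v_i)$ and $y=\kappa_j(u_j,v_j)$, and choose a third axis $k$. Substitution and (13) give

$$\begin{aligned}\rho(u_ie_i+u_je_j)&\approx\rho(v_ie_i+v_je_j)\\&\approx\rho(u_ie_i+v_je_j+xe_k)\\&\approx\rho\big(u_ie_i+u_je_j+(x\oplus y)e_k\big).\end{aligned}$$

Hence $x\oplus y\approx0$. By (8) and (15), $G(u)\approx G(v)$.

Now let $u\ne v$ be any two points on the same level set. By strict monotonicity, there are $i,j$ with $u_i<v_i$ and $u_j>v_j$. Increase $u_i$ and decrease $u_j$ along the level set. Stop when one of them reaches its value in $v$ or has moved by a fixed small constant. Each such move either settles a coordinate permanently or reduces $\|u-v\|_1$ by that constant. Boundedly many moves reach $v$, so again $G(u)\approx G(v)$.

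Finally, suppose $\rho(u)\ge\rho(v)$. Move $u$ toward the lowest corner until it reaches $u'$ with $\rho(u')=\rho(v)$. Then $G(u')\approx G(v)$, and $\|u-u'\|_1$ is within a constant factor of $\rho(u)-\rho(v)$. Summing (16) over the coordinates proves (4).

If $\delta=0$, the $g_j$ are continuous by (16). Otherwise, replace each by its linear interpolant on a grid of mesh at most $\delta$. This changes it by $O(\delta)$ and preserves (4). The functions are bounded by (16) and $g_j(0)=0$.

### Step 4: Comparing $\delta$ and $\Delta$

Return to the original coordinates. On the range of $G$, define

$$\psi_0(s)=\max\{\rho(v):G(v)\le s\}.$$

This function is nondecreasing. By (4),

$$0\le\psi_0(G(u))-\rho(u)\le C\delta,\qquad\psi_0(s+t)-\psi_0(s)\le C(t+\delta)\quad(t\ge0).$$

If $\delta=0$, then $\psi_0$ is continuous and, by (4), strictly increasing. If $\delta>0$, interpolate $\psi_0$ on a grid of mesh at most $\delta$ and add $\delta s$. In either case we obtain a generalized additive rule within $C\delta$ of $\rho$. Thus $\Delta\le C\delta$.

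Conversely, let $\rho'$ be generalized additive with $\|\rho-\rho'\|_\infty\le\eta$, and suppose $\rho(a,c)=\rho(b,c)$. Choose $a^+\ge a$ with $\|a^+-a\|_1=2L\eta$ if this is possible. Then $\rho(a^+,c)\ge\rho(b,c)+2\eta$, so $\rho'(a^+,c)\ge\rho'(b,c)$. Since $\rho'$ is generalized additive, this inequality persists at $c'$. Hence

$$\rho(a^+,c')\ge\rho(b,c')-2\eta.$$

If no such $a^+$ exists, take $a^+=(1,\ldots,1)$, and the last inequality holds by monotonicity. In both cases $\rho(a,c')\ge\rho(b,c')-(2L^2+2)\eta$. Exchanging $a$ and $b$ gives $\delta\le(2L^2+2)\Delta$. ∎

## Appendix B: Proof of Proposition 1

Let each agent observe a pair in $[0,1]^2$ and choose between its two coordinates. Let $\phi_0$ be the ensemble in which all agents use the first coordinate, and $\phi_1$ the one in which all use the second.

In $k$-party number-on-the-forehead disjointness, the input is $z^1,\ldots,z^n\in\{0,1\}^k$. Player $t$ sees all but the $t$th bit of each $z^i$. The players must decide whether some $z^i$ equals $\mathbf1=(1,\ldots,1)$. With shared randomness and error at most $1/3$, this requires $\Omega(n)$ bits for $k=2$ [15], [16], and $\Omega(\sqrt n)$ bits for $k=3$ [17].

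*Lemma:* Let $k\in\{2,3\}$. Suppose there are instances $(x^\theta(z),y^\theta(z))$, for $\theta\in\{0,1\}$ and $z\in\{0,1\}^k$, with these properties.

1) $y^\theta(z)=\phi_\theta(x^\theta(z))$ for all $z$, and $y^\theta(z)=\phi_{1-\theta}(x^\theta(z))$ for $z\ne\mathbf1$.
2) $x^0(\mathbf1)=x^1(\mathbf1)=x^*$, and $|\phi_0(x^*)-\phi_1(x^*)|=\eta>0$.
3) The agents and the fusion center can be split into $k$ groups so that the data of group $t$ do not depend on $z_t$.

Then, for an absolute constant $C$, an $\varepsilon$-accurate protocol costs at least $\eta^2/(C\varepsilon)-C$ bits if $k=2$, and at least $\eta/(C\sqrt\varepsilon)-C$ bits if $k=3$.

*Proof:* Put $n=\lfloor\eta^2/(9\varepsilon)\rfloor$. We may assume $n\ge2$. Given a disjointness input, the players use $O(\log n)$ bits to announce the empirical marginals of the $z^i$ on every proper subset of the $k$ bits. By inclusion–exclusion, at most one probability distribution $\nu$ has these marginals and satisfies $\nu(\mathbf1)=0$. If there is none, some $z^i$ equals $\mathbf1$, and they stop.

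Otherwise they draw a shared fair bit $\theta$ and generate independent instances with shared randomness:

- with probability $1/2$, choose $i$ uniformly and use $(x^\theta(z^i),y^\theta(z^i))$;
- with probability $1/2$, draw $z\sim\nu$ and use $(x^{1-\theta}(z),y^{1-\theta}(z))$.

By property 3, each player can generate the data of one group. By property 1, the instances are noiseless with hidden rule $\phi_\theta$. The players run the learning protocol. Call the run a success if $\hat\phi(x^*)$ is strictly closer to $\phi_\theta(x^*)$ than to $\phi_{1-\theta}(x^*)$.

If some $z^i=\mathbf1$, then $x^*$ has probability at least $1/(2n)$. Accuracy implies

$$|\hat\phi(x^*)-\phi_\theta(x^*)|^2\le2n\varepsilon<\eta^2/4,$$

so the run succeeds with probability at least $0.9$. If no $z^i$ equals $\mathbf1$, their empirical law is $\nu$. The law of the generated data then does not depend on $\theta$, and the run succeeds with probability at most $1/2$.

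A constant number of runs distinguishes the two cases. A learning protocol of cost $B$ thus solves disjointness with $O(B+\log n)$ bits, and the cited bounds finish the proof. ∎

*The defect term.* Take $a^0,a^1,c,c'$ with $\rho(a^0,c)=\rho(a^1,c)$ and $\eta=|\rho(a^0,c')-\rho(a^1,c')|>0$. Put $c^0=c$ and $c^1=c'$. For $z\in\{0,1\}^2$, define the instances as follows.

- Agent $j\in J$ holds $(a_j^0,a_j^1)$ if $z_2=1$, and $(a_j^\theta,a_j^\theta)$ if $z_2=0$.
- Agent $j\notin J$ holds $(c_j^{z_1},c_j^{z_1})$.
- The outcome is $\rho(a^\theta,c^{z_1})$.

The lemma applies with $J$ as the first group and all other parties as the second. Letting $\eta$ approach $\delta(\rho)$ gives the first bound. Zero noise is admissible for every $\sigma$.

*The noise term.* Put $\alpha=2\sqrt\varepsilon$. As $2\alpha\le1/L$, there are $s_+,s_-\in[0,1]$ and $y_0$ with $\rho(s_\pm,0,\ldots,0)=y_0\pm\alpha$. Let $V$ be a uniform sign. Agent 1 holds $(s_V,s_{-V})$, and all other agents hold $(0,0)$. The two ensembles are $y_0+\theta\alpha V$, with $\theta=\pm1$.

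Their $L^2$ distance is $4\sqrt\varepsilon$, so an $\varepsilon$-accurate protocol identifies $\theta$ with probability at least $0.9$. The outcomes alone have the same law under both signs. Hence $B\ge1$.

Put $\beta=2\alpha/\sigma$ for $\sigma>0$. If $\sigma=0$ or $\beta>1$, then $\sigma^2/(50\varepsilon)<1$ and we are done. Otherwise let $W$ have density $p(w)=\sigma^{-1}e^{-2|w|/\sigma}$, which is admissible. Put $p_\pm(y)=p(y-y_0\mp\alpha)$. Since $|p_+-p_-|\le\beta(p_++p_-)$, the functions

$$q_z=\frac{p_++p_-}{2}+z\,\frac{p_+-p_-}{2\beta},\qquad z=\pm1,$$

are probability densities. Let $Z$ be a uniform sign with $\mathbb E[VZ]=\theta\beta$, and draw $Y$ from $q_Z$. Given $V$, the outcome has density $p_{\theta V}$, as required by (2). The learning protocol therefore distinguishes correlation $\beta$ from $-\beta$ between two parties holding copies of $V$ and $Z$.

Hadar, Liu, Polyanskiy, and Shayevitz [18] prove the following for any $B$-bit interactive protocol on any number of such pairs. The divergence of the law of the transcript and one party's data at correlation $\pm\beta$, from its law at correlation zero, is at most $\beta^2B$ bits. Shared randomness is handled by conditioning on it. By Pinsker's inequality and the triangle inequality, $0.8\le\beta\sqrt{2B}$. This gives $B\ge\sigma^2/(50\varepsilon)$. ∎

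## Appendix C: Proof of Theorem 1

The lower bound follows from Proposition 1 and Theorem 3. For the upper bound we analyze Algorithm 1. Note that $\tau=O(1)$, $|\mathcal H|\le e^{D\Lambda}$, and $1/\varepsilon\le e^\Lambda$. There are at most $C_1\Lambda$ scales, where $C_1\ge1$ does not depend on $K$.

Expansion of the exponential shows that, if $\mathbb EZ=0$ and $\mathbb Ee^{|Z|/s}\le3$, then

$$\mathbb Ee^{tZ}\le e^{2t^2s^2}\qquad(|t|\le1/s).\tag{17}$$

*The true ensemble survives.* By (5), the variable $\xi r_{f^*}$ satisfies (17) with $s=C_0\tau$. For a block at scale $m$, Chernoff's bound with $t=1/(C_0\tau\sqrt b)$ gives

$$\mathbb P\left(|S_{f^*}|>\frac{m}{16C_0}\right)\le2\exp\left(2-\frac{K\Lambda}{16C_0^2}\right).$$

The total rounding error is at most $m/(16C_0)$, and there are $O(K^3\Lambda^5/\varepsilon)$ blocks. For large $K$, the tuple $f^*$ is therefore discarded with probability at most $0.02$.

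*Large errors are removed.* Suppose that, at some scale $m$,

$$\mathbb P(|d_f|>m)\ge p_m:=\frac{\varepsilon}{8C_1\Lambda m^2}.$$

For large $K$, we have $\mathbb P(|W|\le m/2)\ge1/2$. By (5), an instance with $|d_f|>m$ and $|W|\le m/2$ has $|r_f|\ge m/(4C_0)$. Since $bp_m\le1$, a block contains such an instance with probability at least $bp_m/4$.

Whatever the other signs are, one of the two signs of this instance makes $|S_f|\ge m/(4C_0)$, and then $f$ is discarded. Thus $f$ survives with probability at most

$$\exp(-Qbp_m/8)\le\exp\big(-K\Lambda/(64C_1)\big).$$

For large $K$, a union bound shows that all such $f$ are discarded with probability at least $0.98$. Since $|d_f|\le DL$, every survivor then satisfies

$$\mathbb E\big[d_f^2\,\mathbf1\{|d_f|>m_0\}\big]\le\sum_m4m^2p_m\le\varepsilon/2.\tag{18}$$

*Small errors are removed.* The last $n$ instances all have $|W_i|\le m_0$, except with probability at most $2ne^{-K\Lambda}\le0.02$. On this event, $O(\Lambda)$ bits per value suffice to compute every empirical mean-square error to within $\varepsilon/32$.

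Let $\bar d_f$ be $d_f$ clipped to $[-m_0,m_0]$. On the same event, the loss of $f$ minus that of $f^*$ at an instance is

$$d_f^2-2d_fW\ge\bar d_f^{\,2}-2\bar d_fW=:Z_f.$$

Take $\lambda=1/(16m_0^2)$. Since $\sigma\le m_0$, (17) gives

$$\mathbb Ee^{-\lambda Z_f}\le\mathbb Ee^{-\lambda\bar d_f^{\,2}/2}\le\exp\big(-\lambda\,\mathbb E\bar d_f^{\,2}/4\big).$$

If $\mathbb E\bar d_f^{\,2}>\varepsilon/2$, Chernoff's bound now yields

$$\mathbb P\left(\frac1n\sum_iZ_{f,i}\le\frac\varepsilon{16}\right)\le e^{-n\lambda\varepsilon/16}\le e^{-K\Lambda/256}.$$

The union of these events over $\mathcal H$ has probability at most $0.02$ for large $K$. The selected tuple has empirical error at most $\varepsilon/16$ above that of $f^*$. It must therefore satisfy $\mathbb E\bar d_f^{\,2}\le\varepsilon/2$. Together with (18), this gives $\mathbb Ed_f^2\le\varepsilon$. The total failure probability is at most $0.08$.

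*Cost.* Every transmitted number takes $O(\Lambda)$ bits. The total is

$$O\big(M(\Lambda Q+n)\Lambda\big)=O(M\Lambda^6\tau^2/\varepsilon).$$

By Theorem 3, $\tau^2\le C(\varepsilon+\sigma^2+\Delta^2)$. The number of instances is $\sum_mQ(m/m_0)^2+n=O(\Lambda^3/\varepsilon)$. ∎

## Appendix D: Proof of Theorem 2

Rescale the outcome so that the range of $\rho$ has length one.

*Part 1.* Write $\rho=\psi(\sum_jg_j)$ and put $r_f=\psi^{-1}(y)-\sum_jg_j(f_j(x_j))$. Then $r_{f^*}=0$. By uniform continuity, there is $\omega>0$ such that $d_f^2>\varepsilon/2$ implies $|r_f|\ge\omega$.

If $\mathbb Ed_f^2>\varepsilon$, then $\mathbb P(d_f^2>\varepsilon/2)\ge\varepsilon/2$. Take $\lceil2\ln(20|\mathcal H|)/\varepsilon\rceil$ instances. With probability at least $0.95$, every such $f$ has $|r_f|\ge\omega$ on some instance.

Draw shared independent $\xi_i$, uniform on $[0,1/\omega]$. For each $f_j$, agent $j$ sends $\sum_i\xi_ig_j(f_j(x_{ij}))$ modulo one, to within $1/(16D)$. The fusion center computes $\sum_i\xi_ir_f(x_i,y_i)$ modulo one, to within $1/16$. It discards $f$ if the result is farther than $1/8$ from the integers.

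The tuple $f^*$ is never discarded. If $|r_f|\ge\omega$ on some instance, condition on the other weights. The sum is then uniform on an interval of length at least one. With probability at least $1/4$, it is at distance at least $1/4$ from the integers, and $f$ is discarded.

After $O(\log|\mathcal H|)$ repetitions, all these tuples are discarded with probability at least $0.95$. The fusion center outputs any survivor. For fixed $D$, the cost is $O(M\log M)$, independently of $\varepsilon$.

*Part 2.* We use Debreu's theorem [19] in the form given in [20, Ch. III]. Consider a continuous weak order on a finite product of intervals, with every coordinate essential. It has a continuous additive representation if the following hold.

- It is *coordinate independent*: the comparison of $(a,c)$ with $(b,c)$ does not depend on $c$.
- Either there are at least three coordinates, or there are two and the Reidemeister condition holds.

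For the order induced by $\rho$, the Reidemeister condition says that if

$$\rho(a_s^0,b_t^0)=\rho(a_s^1,b_t^1)\tag{19}$$

holds for $(s,t)=(0,0),(0,1),(1,0)$, then it also holds for $(s,t)=(1,1)$. Its special case, the hexagon condition, already suffices.

If $\delta(\rho)>0$, Proposition 1 gives $B_\rho(\varepsilon,0)=\Omega(1/\varepsilon)$. Suppose instead that $\delta(\rho)=0$. Each continuous function $c\mapsto\rho(a,c)-\rho(b,c)$ then vanishes everywhere or nowhere. Its sign is constant, so the order is coordinate independent.

If $D\ge3$, or if $D=2$ and the Reidemeister condition holds, a continuous additive function $G$ represents the same order as $\rho$. Then $\rho=\psi(G)$ with $\psi$ strictly increasing. The function $\psi$ maps an interval onto an interval and is therefore continuous. Thus $\rho$ is generalized additive.

In the remaining case, $D=2$ and there is a configuration in which (19) fails only at $(1,1)$. For $z=(s,t,w)\in\{0,1\}^3$, define instances as follows.

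- Agent 1 holds $(a_s^0,a_s^1)$ if $w=1$, and $(a_s^\theta,a_s^\theta)$ if $w=0$.
- Agent 2 holds $(b_t^0,b_t^1)$ if $w=1$, and $(b_t^\theta,b_t^\theta)$ if $w=0$.
- The outcome is $\rho(a_s^\theta,b_t^\theta)$.

Agent 2 does not depend on $s$, agent 1 does not depend on $t$, and the fusion center does not depend on $w$. The ensemble $\phi_\theta$ is always correct, and $\phi_{1-\theta}$ errs only at $z=\mathbf1$. The lemma of Appendix B, with $k=3$, gives $B_\rho(\varepsilon,0)=\Omega(1/\sqrt\varepsilon)$.

*Part 3.* Let $k_0=\lceil\log_4(2/\varepsilon)\rceil$. For each $k=1,\ldots,k_0$, take

$$n_k=\big\lceil16k^24^{-k}\ln(10|\mathcal H|)/\varepsilon\big\rceil$$

fresh instances. On these, the agents send all their predictions with $O(k)$ bits per value, so that each $\phi_f$ can be computed to within $2^{-k}/4$. Discard $f$ if a computed value differs from the outcome by more than $2^{-k}/2$. The tuple $f^*$ survives, while an instance with $|d_f|>2^{-k}$ eliminates $f$. We have

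$$\mathbb Ed_f^2\le\frac\varepsilon2+\sum_{k=1}^{k_0}4^{1-k}\,\mathbb P(|d_f|>2^{-k}).$$

If the left side exceeds $\varepsilon$, some $k$ satisfies $\mathbb P(|d_f|>2^{-k})\ge4^k\varepsilon/(16k^2)$. Such an $f$ survives with probability at most $1/(10|\mathcal H|)$. Outputting any survivor is therefore $\varepsilon$-accurate. The cost is $O(\sum_kkn_k)=O(1/\varepsilon+k_0^2)=O(1/\varepsilon)$. ∎

## References

[1] H. Zheng, S. R. Kulkarni, and H. V. Poor, "Attribute-distributed learning: Models, limits, and algorithms," *IEEE Trans. Signal Process.*, vol. 59, no. 1, 2011.

[2] H. Zheng, S. R. Kulkarni, and H. V. Poor, "Cooperative training for attribute-distributed data: Trade-off between data transmission and performance," in *Proc. 12th Int. Conf. Information Fusion*, 2009.

[3] X. Xian, X. Wang, J. Ding, and R. Ghanadan, "Assisted learning: A framework for multi-organization learning," in *Proc. NeurIPS*, 2020.

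[4] H. Kargupta, B. Park, D. Hershberger, and E. Johnson, "Collective data mining: A new perspective toward distributed data mining," in *Advances in Distributed and Parallel Knowledge Discovery*. AAAI/MIT Press, 1999.

[5] B. Ying, K. Yuan, and A. H. Sayed, "Supervised learning under distributed features," *IEEE Trans. Signal Process.*, vol. 67, no. 4, 2019.

[6] M. Bateni, Z. Hadizadeh, M. Hajiaghayi, M. JafariRaviz, and S. Taherijam, "Finite-sample and communication-efficient networked information aggregation," arXiv:2611.11032, 2026.

[7] M. Kearns, A. Roth, and E. Ryu, "Networked information aggregation via machine learning," in *Proc. SODA*, 2026.

[8] Z. Chen and W. Zhang, "Scalable estimation and inference for feature-distributed high-dimensional data," arXiv:2612.12417, 2026.

[9] N. Alon, Y. Matias, and M. Szegedy, "The space complexity of approximating the frequency moments," *J. Comput. Syst. Sci.*, vol. 58, 1999.

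[10] M. Saks and X. Sun, "Space lower bounds for distance approximation in the data stream model," in *Proc. STOC*, 2002.

[11] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[12] T. S. Han and K. Kobayashi, "A dichotomy of functions $F(X,Y)$ of correlated sources $(X,Y)$ from the viewpoint of the achievable rate region," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

[13] M. Goldenbaum, H. Boche, and S. Stańczak, "Harnessing interference for analog function computation in wireless sensor networks," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[14] A. Andoni, R. Krauthgamer, and I. Razenshteyn, "Sketching and embedding are equivalent for norms," *SIAM J. Comput.*, vol. 47, 2018.

[15] B. Kalyanasundaram and G. Schnitger, "The probabilistic communication complexity of set intersection," *SIAM J. Discrete Math.*, vol. 5, 1992.

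[16] A. A. Razborov, "On the distributional complexity of disjointness," *Theoret. Comput. Sci.*, vol. 106, 1992.

[17] A. A. Sherstov, "Communication lower bounds using directional derivatives," *J. ACM*, vol. 61, no. 6, 2014.

[18] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," in *Proc. STOC*, 2019.

[19] G. Debreu, "Topological methods in cardinal utility theory," in *Mathematical Methods in the Social Sciences*. Stanford Univ. Press, 1960.

[20] P. P. Wakker, *Additive Representations of Preferences*. Kluwer, 1989.

[21] D. H. Hyers, "On the stability of the linear functional equation," *Proc. Nat. Acad. Sci. USA*, vol. 27, 1941.

[22] M.-F. Balcan, A. Blum, S. Fine, and Y. Mansour, "Distributed learning, communication complexity and privacy," in *Proc. COLT*, 2012.

[23] A. Katok and B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems*. Cambridge Univ. Press, 1995.
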